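# A sharp threshold for the compromise between function value and gradient norm in weighted conjugate-gradient-type methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted conjugate-gradient-type methods of Oviedo, Andreani and Raydan minimize, on a Krylov subspace, a convex combination of the function gap and the squared gradient norm of a strictly convex quadratic. Each extreme member of the family is optimal for one of these two measures. We ask how close a single iterate, after $k+d$ iterations, can come to both optimal values of iteration $k$. In exact arithmetic, for condition numbers at most $\kappa$ and every $k\ge1$, we show that the worst case equals the value of a polynomial extremal problem that does not depend on $k$. This problem has a sharp threshold $d_*$, which differs by less than one from $\frac12\Lambda\sqrt\kappa$, where $\Lambda=0.6627\ldots$ is the Laplace limit. If $d\ge d_*$, some member of the family, depending on the problem, improves both values by the full Chebyshev factor of $d$ iterations. That factor is the best possible even for one measure alone. If $d<d_*$, there are problems on which no Krylov iterate does so. We also prove that the worst-case ratio to the two optimal values equals $(\sqrt\kappa+1)^2/(4\sqrt\kappa)$ for $d=0$, is asymptotic to $\sqrt\kappa/(8d+4)$ as $(d+1)/\sqrt\kappa\to0$, and drops to one between about $\sqrt\kappa/6$ and $\sqrt\kappa/5$ extra iterations.

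**Keywords** Conjugate gradient methods · Delayed weighted gradient method · MINRES · Strictly convex quadratics · Chebyshev approximation · Laplace limit

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^\top Ax-x^\top b, \tag{1}$$

with $A$ symmetric and positive definite, and let $x^*$ be its solution. The two usual measures of the quality of a point $x$ are

$$E(x)=f(x)-f(x^*)=\tfrac12\nabla f(x)^\top A^{-1}\nabla f(x),\qquad G(x)=\|\nabla f(x)\|_2^2 .$$

Given $x_0$ and $g_0=\nabla f(x_0)$, gradient-type methods choose their $k$-th iterate in

$$V_k=x_0+\operatorname{span}\{g_0,Ag_0,\dots,A^{k-1}g_0\}.$$

The conjugate gradient (CG) method [11] minimizes $E$ on $V_k$. The delayed weighted gradient method (DWGM) [13] minimizes $G$ on $V_k$, as shown in [1], and so in exact arithmetic it has the same iterates as MINRES [15].

Oviedo, Andreani and Raydan [14] joined these two methods by a family of short recurrences. For $\mu\in[0,1]$, their $k$-th iterate is

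$$x_k^\mu=\arg\min_{x\in V_k}F_\mu(x),\qquad F_\mu=(1-\mu)E+\mu G; \tag{2}$$

see [14, Corollary 1 and Remark 4]. They present the inner members as a compromise between the two measures. Our question is how good this compromise can be. Let

$$E_k=E(x_k^0),\qquad G_k=G(x_k^1).$$

In the language of multicriteria optimization [6], $(E_k,G_k)$ is the ideal point of $V_k$. In general no element of $V_k$ attains it. Allowing $d\ge0$ extra iterations, we study

$$R_{k,d}=\min_{x\in V_{k+d}}\max\left\{\frac{E(x)}{E_k},\frac{G(x)}{G_k}\right\}. \tag{3}$$

The earlier comparisons that we know concern one given method, measured in a norm that it does not minimize. The residual norms of CG and MINRES are linked by the peak–plateau relation [5], from which Chen and Meurant [3] obtained a sharp bound on the smallest CG residual so far. Fong and Saunders [9] proved that $E$ decreases along the MINRES iterates. The closest result is the recent near-optimality analysis of the Lanczos method by Chen and Persson [4, Theorem 5 and Section 3]. For condition numbers at most $\kappa$, it gives

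$$G(x_k^0)\le\frac{(\kappa+1)^2}{4\kappa}\,G_k, \tag{4}$$

with an optimal constant. These results do not determine (3), in which the point is free and both measures count.

There is a natural target for (3). Let $T_d$ be the Chebyshev polynomial of the first kind, and let $\tau_d=T_d\big(\frac{\kappa+1}{\kappa-1}\big)$. If some element of $V_k$ attained the ideal point, then $d$ Chebyshev steps from it would give an $x\in V_{k+d}$ with

$$E(x)\le\tau_d^{-2}E_k\quad\text{and}\quad G(x)\le\tau_d^{-2}G_k. \tag{5}$$

However, we will see that every element of $V_k$ may miss the ideal point by a factor of about $\sqrt\kappa/4$.

In this work, we prove that this loss disappears completely after finitely many steps. There is an integer $d_*\approx0.3314\sqrt\kappa$ such that, for $d\ge d_*$, some member of the family satisfies (5). For $d<d_*$ and $k\ge1$, there are problems on which (5) has no solution in $V_{k+d}$. Every part of the interval $0\le\mu\le1$ is needed for this result. The result also depends on the pair of measures chosen in [14]: for large $\kappa$ and $k\ge2$, it fails for every $d\ge1$ if $E$ is replaced by $\|x-x^*\|_2^2$.

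The paper proceeds as follows. Section 2 shows that the family contains a minimizer of (3), and explains how to select a suitable member. In Section 3, we reduce the worst case to an extremal problem and analyze it. Section 4 locates the threshold and describes what happens below it. Section 5 lists some values of the bounds, and Section 6 contains final remarks.

## 2 Derivation of the best compromise

We assume exact arithmetic, fix $\kappa>1$, and write $s=\sqrt\kappa$. A problem $(A,b,x_0)$, of any dimension, is called *admissible* if the spectrum of $A$ lies in $[1,\kappa]$. Multiplying $(A,b)$ by a positive constant leaves $V_k$ and (3) unchanged, and only relabels the members of the family. Hence admissible problems cover all condition numbers up to $\kappa$. Whenever $E_k$ and $G_k$ appear, we assume $x^*\notin V_k$, so that both are positive.

Let $\mathcal P_j$ denote the real polynomials of degree at most $j$. We will often use that

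$$x\in V_j\iff\nabla f(x)=r(A)g_0\ \text{ for some } r\in\mathcal P_j \text{ with } r(0)=1. \tag{6}$$

The value of the merit function at the ideal point is

$$I_k(\mu)=(1-\mu)E_k+\mu G_k\le F_\mu(x_k^\mu).$$

Our first lemma is a standard scalarization argument.

**Lemma 1** *The minimum in (3) is attained at $x_{k+d}^\mu$ for some $\mu\in[0,1]$, and*

$$R_{k,d}=\sup_{0<\mu<1}\frac{F_\mu(x_{k+d}^\mu)}{I_k(\mu)}.$$

*Proof* The quotient $F_\mu(x)/I_k(\mu)$ is a convex combination of $E(x)/E_k$ and $G(x)/G_k$. By (2), it follows that $F_\mu(x^\mu_{k+d})/I_k(\mu)\le R_{k,d}$ for all $\mu\in[0,1]$.

Since each $F_\mu$ is a strictly convex quadratic, $x_{k+d}^\mu$ depends continuously on $\mu\in[0,1]$. Put $e(\mu)=E(x^\mu_{k+d})/E_k$ and $g(\mu)=G(x^\mu_{k+d})/G_k$. Take $\mu=0$ if $e(0)\ge g(0)$, or else $\mu=1$ if $g(1)\ge e(1)$. In the remaining case, continuity gives a $\mu$ with $e(\mu)=g(\mu)$. In all three cases,

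$$R_{k,d}\le\max\{e(\mu),g(\mu)\}=F_\mu(x^\mu_{k+d})/I_k(\mu).$$

By continuity, the endpoints may be left out of the supremum. □

A suitable member can be found from one CG run. Let $N=k+d$, and suppose that $x^*\notin V_N$. Every $x\in V_N$ can be written as $x=\sum_{j=0}^N(t_j-t_{j-1})x_j^0$, with $t_{-1}=0$ and $t_N=1$. The CG gradients are orthogonal, and the CG steps are conjugate to each other and to $x_N^0-x^*$ [11]. With $\Delta_j=f(x_j^0)-f(x_{j+1}^0)$, this gives

$$E(x)=E_N+\sum_{j=0}^{N-1}\Delta_jt_j^2,\qquad G(x)=\sum_{j=0}^NG(x_j^0)(t_j-t_{j-1})^2. \tag{7}$$

Thus the coordinates of $x_N^\mu$ solve a tridiagonal system of order $N$, and no further products with $A$ are needed.

**Algorithm 1** Selection of the weight.

**Require:** $A$, $b$, $x_0$, integers $k,d\ge0$, and a target factor $\Theta>0$.

1. Perform $N=k+d$ CG iterations, storing $x_j^0$, $G(x_j^0)$ and $\Delta_j$. Stop if $x^*$ is reached.
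2. Set $G_k=\big(\sum_{j=0}^k1/G(x_j^0)\big)^{-1}$.
3. Using (7), find the smallest $\mu\in[0,1]$ such that $G(x_N^\mu)\le\Theta G_k$.
4. Return $x_N^\mu$.

*Remark 1* If $\Theta\ge R_{k,d}$, the output also satisfies $E(x_N^\mu)\le\Theta E_k$, although $f(x^*)$ is unknown. Indeed, let $\delta E$ and $\delta G$ be the changes in $E$ and $G$ from $x_N^\mu$ to $x_N^\nu$, where $\mu<\nu$. By (2),

$$(1-\mu)\,\delta E+\mu\,\delta G\ge0\ge(1-\nu)\,\delta E+\nu\,\delta G,$$

which implies $\delta E\ge0\ge\delta G$. The weight given by Lemma 1 is feasible in Step 3. The selected weight is no larger, and so neither is its value of $E$.

## 3 Worst-case analysis

Our upper bounds come from combining the gradients of the two extreme members with polynomial coefficients. With constant coefficients, this is the hybrid procedure of Brezinski and Redivo-Zaglia [2].

Our lower bounds use Lagrange interpolation, following Greenbaum's construction of worst cases for CG [10]. For $n$ distinct positive nodes $\lambda_i$, the *Lagrange numbers* $\ell_i=\prod_{j\ne i}\lambda_j/(\lambda_j-\lambda_i)$ satisfy

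$$\sum_i\ell_i\,r(\lambda_i)=r(0)\qquad\text{for all } r\in\mathcal P_{n-1}. \tag{8}$$

If $\lambda_0<\lambda_1<\cdots$, then $\ell_i$ has the sign $(-1)^i$.

**Lemma 2** *Let $w(\lambda)=\sigma\lambda^{-j}$, with $\sigma>0$ and an integer $j\ge1$, and let $H(x)=\nabla f(x)^\top w(A)\nabla f(x)$. Define*

$$\Psi_{u,v}=(1+w)\left(\frac{u^2}{w}+v^2\right)=(u+v)^2+\frac{(u-wv)^2}{w}, \tag{9}$$

$$C=\min\Big\{\max_{[1,\kappa]}\Psi_{u,v}\ :\ u,v\in\mathcal P_d,\ u(0)+v(0)=1\Big\}. \tag{10}$$

a. *For every admissible problem and every $k\ge0$,*

$$\min_{V_{k+d}}(G+H)\le C\,\Big(\min_{V_k}G+\min_{V_k}H\Big).$$

b. *For each $k\ge j$, no smaller constant is valid for all admissible problems of dimension $n=k+d+1$.*

*Proof* The maximum in (10) is a squared norm of $(u,v)$, so the minimum is attained and is positive.

(*a*) Let $(u,v)$ attain it. Let $y$ and $z$ be the gradients at the minimizers of $H$ and $G$ on $V_k$, respectively. By (6), $u(A)y+v(A)z$ is the gradient at a point of $V_{k+d}$. In an orthonormal eigenbasis of $A$, the Cauchy–Schwarz inequality gives

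$$(1+w(\lambda_i))\big(u(\lambda_i)y_i+v(\lambda_i)z_i\big)^2\le\Psi_{u,v}(\lambda_i)\big(w(\lambda_i)y_i^2+z_i^2\big).$$

Summing over $i$ proves (*a*).

(*b*) The integral $\int\Psi_{u,v}\,dm$ is convex and continuous in $(u,v)$. It is linear and weakly continuous in $m$, on the weakly compact convex set of probability measures on $[1,\kappa]$. By the minimax theorem [17], there is such a measure with $\int\Psi_{u,v}\,dm\ge C$ for all pairs feasible in (10). Given $\varepsilon\in(0,1)$, we mix it with the uniform distribution. This gives a probability measure $m$ with infinite support for which all these integrals are at least $(1-\varepsilon)C$.

The $n$-point Gauss rule for $\lambda^{-j}dm$ has distinct nodes $\lambda_i\in[1,\kappa]$ and positive weights, and it is exact on $\mathcal P_{2n-1}$ [18, Section 3.4]. Write its weights as $\lambda_i^{-j}m_i$. Both $\lambda^j$ and $\lambda^j\Psi_{u,v}$ are polynomials of degree at most $2d+2j\le2n-1$. Therefore $\sum_im_i=1$ and

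$$c:=\min\Big\{\sum_im_i\Psi_{u,v}(\lambda_i)\ :\ u,v\in\mathcal P_d,\ u(0)+v(0)=1\Big\}\ge(1-\varepsilon)C.$$

Let $(u,v)$ attain this minimum, and let $u_i,v_i,w_i$ denote values at $\lambda_i$. The optimality conditions say that, for all $\varphi\in\mathcal P_d$,

$$\sum_im_i(1+w_i)\frac{u_i}{w_i}\varphi(\lambda_i)=c\,\varphi(0)=\sum_im_i(1+w_i)v_i\varphi(\lambda_i). \tag{11}$$

The multiplier equals $c$, as one sees by taking $\varphi=u$ in the first sum and $\varphi=v$ in the second, and adding.

The vectors $y\in\mathbb R^n$ with $\sum_iy_i\varphi(\lambda_i)=\varphi(0)$ for all $\varphi\in\mathcal P_d$ form an affine space of dimension $n-d-1=k$. By (8), the injective affine map $p\mapsto(\ell_ip(\lambda_i))_i$ sends $\{p\in\mathcal P_k:p(0)=1\}$ into this space. The dimensions agree, so the map is onto. By (11), there are $p,q\in\mathcal P_k$ with $p(0)=q(0)=1$ and

$$\ell_ip(\lambda_i)=\frac{m_i(1+w_i)u_i}{c\,w_i},\qquad\ell_iq(\lambda_i)=\frac{m_i(1+w_i)v_i}{c}.$$

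Now take $A=\operatorname{diag}(\lambda_i)$ and $(g_0)_i^2=\ell_i^2/(m_i(1+w_i))$. Using $q$ and $p$ in (6), we obtain

$$\min_{V_k}G+\min_{V_k}H\le\sum_i(g_0)_i^2\big(q(\lambda_i)^2+w_ip(\lambda_i)^2\big)=\frac1{c^2}\sum_im_i\Psi_{u,v}(\lambda_i)=\frac1c.$$

On the other hand, if $x\in V_{k+d}$ has gradient $r(A)g_0$ as in (6), then (8) gives

$$G(x)+H(x)=\sum_i\frac{\ell_i^2r(\lambda_i)^2}{m_i}\ge\Big(\sum_i\ell_ir(\lambda_i)\Big)^2=1.$$

Hence any valid constant is at least $c\ge(1-\varepsilon)C$. □

From now on, $C_d(\sigma)$ denotes (10) for $w=\sigma/\lambda$, and

$$\Gamma_d=\sup_{\sigma>0}C_d(\sigma).$$

**Theorem 1** *Let $\mu\in(0,1)$ and $\sigma=(1-\mu)/(2\mu)$. For every admissible problem and all $k,d\ge0$,*

$$F_\mu(x_{k+d}^\mu)\le C_d(\sigma)\,I_k(\mu)\qquad\text{and}\qquad R_{k,d}\le\Gamma_d.$$

*For each $k\ge1$, both constants are best possible, already in dimension $k+d+1$.*

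*Proof* For $w=\sigma/\lambda$ we have $H=2\sigma E$ and $F_\mu=\mu(G+H)$. Apply Lemma 2 and then Lemma 1. □

To study $C_d(\sigma)$, let $\xi(\lambda)=(\kappa+1-2\lambda)/(\kappa-1)$. On $[1,\kappa]$ we write $\xi=\cos\theta$, with $\theta\in[0,\pi]$. With $a_\pm=(s\pm1)/2$,

$$\lambda=(a_+\cos\theta-a_-)^2+(a_+\sin\theta)^2. \tag{12}$$

For $\sigma\ge0$, define $\gamma=\gamma_\sigma>0$ and the angles $\chi,\psi\in[0,\pi/2)$ by

$$\cosh\gamma=\xi(-\sigma),\qquad\tan\chi=\frac{(s-1)\sqrt\sigma}{s+\sigma},\qquad\tan\psi=\sinh d\gamma .$$

Then $\tau_d=\cosh d\gamma_0$ and $\sin\psi=\tanh d\gamma$. Since $(s+\sigma)^2+(s-1)^2\sigma=(1+\sigma)(\kappa+\sigma)$, direct calculation gives

$$\sec\chi=\frac{\sqrt{(1+\sigma)(\kappa+\sigma)}}{s+\sigma},\qquad\sinh^2\frac\gamma2=\frac{1+\sigma}{\kappa-1},\qquad\tanh^2\frac\gamma2=\frac{1+\sigma}{\kappa+\sigma}, \tag{13}$$

and, for $\sigma>0$,

$$a_+\cosh\gamma-a_-=\sqrt\sigma\cot\chi,\qquad a_+\sinh\gamma=\frac{\sqrt\sigma}{\sin\chi}. \tag{14}$$

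From (13) we also obtain

$$\gamma\ge2\tanh\frac\gamma2=2\,\frac{s+\sigma}{\kappa+\sigma}\sec\chi\ge\frac2s\sec\chi. \tag{15}$$

We will use the polynomial $Z=(\xi^2-1)U_{d-1}(\xi)\in\mathcal P_{d+1}$, where $U_{d-1}$ is the Chebyshev polynomial of the second kind and $U_{-1}=0$. It equals $-\sin\theta\sin d\theta$ on $[1,\kappa]$, and $Z(-\sigma)=\sinh\gamma\sinh d\gamma$. We also recall Chebyshev's theorem [16]: if $P\in\mathcal P_d$ and $P(0)=1$, then $\max_{[1,\kappa]}|P|\ge1/\tau_d$, with equality only for $P=T_d(\xi)/\tau_d$.

**Theorem 2** *Let $\sigma>0$, $d\ge0$ and $\phi=\max\{\chi-\psi,0\}$. Then*

$$\tau_d^{-2}\le C_d(\sigma)\le\tau_d^{-2}\sec^2\phi.$$

*Moreover, $C_d(\sigma)=\tau_d^{-2}$ if and only if $\psi\ge\chi$.*

*Proof* Put $P=u+v$ and $Q=(\sigma v-\lambda u)/\sqrt\sigma$, so that $\sqrt\sigma\,Q=\sigma P-(\lambda+\sigma)u$. The pairs feasible in (10) correspond one to one to the pairs

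$$P\in\mathcal P_d,\quad Q\in\mathcal P_{d+1},\quad P(0)=1,\quad Q(-\sigma)=\sqrt\sigma\,P(-\sigma). \tag{16}$$

By (9), $\Psi_{u,v}=P^2+Q^2/\lambda$. The lower bound now follows from Chebyshev's theorem.

For the upper bound, let

$$P_0=\cos\phi\;T_d(\xi),\qquad Q_0=\sin\phi\,(a_+\xi-a_-)T_d(\xi)+a_+Z.$$

On $[1,\kappa]$ we have $Q_0=\sin\phi\cos d\theta\,(a_+\cos\theta-a_-)-\sin d\theta\,(a_+\sin\theta)$. By (12) and the Cauchy–Schwarz inequality,

$$Q_0^2\le\lambda\,(\sin^2\phi\cos^2d\theta+\sin^2d\theta)=\lambda(1-P_0^2).$$

Next, (14) and the inequality $\sin\psi\ge\sin(\chi-\phi)$ give

$$Q_0(-\sigma)=\sqrt\sigma\cosh d\gamma\;\frac{\sin\phi\cos\chi+\sin\psi}{\sin\chi}\ge\sqrt\sigma\cosh d\gamma\,\cos\phi=\sqrt\sigma\,P_0(-\sigma)>0.$$

Hence $(P_0,tQ_0)/P_0(0)$ satisfies (16) for some $t\in(0,1]$. For this pair, $P^2+Q^2/\lambda\le P_0(0)^{-2}=\tau_d^{-2}\sec^2\phi$ on $[1,\kappa]$. In particular, $\psi\ge\chi$ implies $C_d(\sigma)=\tau_d^{-2}$.

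Conversely, suppose that a pair (16) attains the value $\tau_d^{-2}$. Then $\tau_dP=T_d(\xi)$, and therefore $(\tau_dQ)^2\le\lambda\sin^2d\theta$ on $[1,\kappa]$. If $d=0$, this forces $Q=0$, which contradicts (16). If $d\ge1$, then $Q$ vanishes at the $d+1$ distinct zeros of $Z$, so $\tau_dQ=tZ$ for a constant $t$. By continuity, $t^2\sin^2\theta\le\lambda$ for all $\theta$. Taking $\cos\theta=a_-/a_+$ in (12) gives $|t|\le a_+$. The last condition in (16), together with (14), now yields

$$\sqrt\sigma\cosh d\gamma=t\sinh\gamma\sinh d\gamma\le\frac{\sqrt\sigma\,\sinh d\gamma}{\sin\chi}.$$

Thus $\sin\chi\le\tanh d\gamma=\sin\psi$. □

For a different extremal problem, posed on ellipses, Fischer and Freund [8] likewise found that Chebyshev polynomials are optimal in only part of the parameter range.

## 4 Threshold and optimality properties

### 4.1 Recovery of the Chebyshev factor

The Laplace limit, known from the series solution of Kepler's equation [7], is

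$$\Lambda=\max_{t>0}\frac{t}{\cosh t}=0.66274\ldots$$

The maximum is attained at the root $t_*\in(1,1.2)$ of $t\tanh t=1$. We can now state our main result.

**Theorem 3** *For every $\kappa>1$ there is an integer $d_*\ge1$, with*

$$\tfrac12\Lambda\sqrt\kappa-1<d_*\le\left\lceil\tfrac12\Lambda\sqrt\kappa\,\right\rceil,$$

*that has the following properties.*

a. *If $d\ge d_*$, then $\Gamma_d=\tau_d^{-2}$. Hence, for every admissible problem and every $k\ge0$, there is a $\mu\in[0,1]$ such that*

$$f(x_{k+d}^\mu)-f(x^*)\le\frac{f(x_k^0)-f(x^*)}{\tau_d^2}\quad\text{and}\quad\|\nabla f(x_{k+d}^\mu)\|_2\le\frac{\|\nabla f(x_k^1)\|_2}{\tau_d}.$$

b. *If $d<d_*$, then $\Gamma_d>\tau_d^{-2}$. Hence, for every $k\ge1$, there is an admissible problem of dimension $k+d+1$ on which no point of $V_{k+d}$ satisfies (5).*

*Proof* By Theorem 2, $\Gamma_d=\tau_d^{-2}$ if and only if $\sinh d\gamma\ge\tan\chi$ for all $\sigma>0$. This means that

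$$d\ge\delta:=\sup_{\sigma>0}\frac{\operatorname{arsinh}(\tan\chi)}{\gamma}.$$

With $d_*=\lceil\delta\rceil$, items (*a*) and (*b*) follow from Theorem 1 and Lemma 1. It remains to show that $\frac12\Lambda s-1<\delta\le\frac12\Lambda s$.

If $t=\operatorname{arsinh}(\tan\chi)$, then $\sec\chi=\cosh t$. By (15),

$$\frac t\gamma\le\frac s2\,\frac{t}{\cosh t}\le\frac{\Lambda s}2.$$

The lower bound is trivial for $s\le3$, because $\delta>0$ and $\Lambda<2/3$. For $s>3$, choose $\sigma=\sinh^2t_*>1$. Then $\tan\chi=\vartheta\sinh t_*$, where $\vartheta=(s-1)/(s+\sigma)\in(0,1)$. The logarithmic formula for $\operatorname{arsinh}$ gives $\operatorname{arsinh}(\tan\chi)\ge t_*-\log(1/\vartheta)$. Moreover,

$$\log\frac1\vartheta\le\vartheta^{-1/2}-\vartheta^{1/2}=\frac{1+\sigma}{\sqrt{(s+\sigma)(s-1)}}\le\frac{\cosh^2t_*}{\sqrt{\kappa-1}}.$$

By (13), $\gamma\le2\sinh(\gamma/2)=2\cosh t_*/\sqrt{\kappa-1}$. Therefore

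$$\delta\ge\frac\Lambda2\sqrt{\kappa-1}-\frac{\cosh t_*}2>\frac{\Lambda s}2-\frac{3-\sqrt8}3-\frac{\cosh1.2}2>\frac{\Lambda s}2-0.97,$$

which completes the proof. □

*Remark 2* For $d\ge d_*$, every member satisfies $F_\mu(x_{k+d}^\mu)\le\tau_d^{-2}I_k(\mu)$. If $\kappa\le9$, we may take $d=1$. The q-linear estimate of [14, Theorem 1] then holds with the same factor $\big(\frac{\kappa-1}{\kappa+1}\big)^2$, but with $I_k(\mu)$ in place of $F_\mu(x_k^\mu)$ on its right-hand side.

The next result, applied with $\nu=0$ or $\nu=1$, shows that $\tau_d^{-2}$ cannot be improved even for one measure. It also shows that Theorem 3(*a*) becomes false if any interval of positive length is removed from the set of weights.

**Proposition 1** *Let $k\ge0$, $d\ge1$, $\nu\in[0,1]$ and $\varepsilon>0$. There is an admissible problem on which*

a. $F_\nu(x_{k+d}^\nu)\ge(1-\varepsilon)\tau_d^{-2}F_\nu(x_k^\nu)$;

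b. *$x_{k+d}^\mu$ violates (5) whenever $|\mu-\nu|\ge\varepsilon$.*

*Proof* Take the $d+1$ zeros of $Z$ as nodes, with Lagrange numbers $\tilde\ell_i$, and put $m_i=|\tilde\ell_i|$. Applying (8) to $T_d(\xi)$ shows that these $m_i$ add up to $\tau_d$. Add $k$ other nodes in $[1,\kappa]$, each with $m_i=\eta>0$. Let $\ell_i$ be the Lagrange numbers of all $k+d+1$ nodes. With $\omega_\mu(\lambda)=\mu+(1-\mu)/(2\lambda)$, define

$$A=\operatorname{diag}(\lambda_i),\qquad(g_0)_i^2=\frac{\ell_i^2}{m_i\,\omega_\nu(\lambda_i)}.$$

Let $p\in\mathcal P_k$ vanish at the added nodes, with $p(0)=1$. At the original nodes, $\ell_ip(\lambda_i)=\tilde\ell_i$. Hence $F_\nu(x_k^\nu)\le\sum\tilde\ell_i^2/m_i=\tau_d$.

Put $\rho_i=\omega_\nu(\lambda_i)/\omega_\mu(\lambda_i)$. In the coordinates $y_i=\ell_ir(\lambda_i)$, the set $V_{k+d}$ is given by $\sum y_i=1$, and $F_\mu=\sum y_i^2/(m_i\rho_i)$. Its minimizer has $y_i$ proportional to $m_i\rho_i$. As in the computation of [4, Section 3], we obtain

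$$F_\nu(x_{k+d}^\mu)=\frac{\sum m_i\rho_i^2}{(\sum m_i\rho_i)^2}. \tag{17}$$

For $\mu=\nu$ this equals $1/(\tau_d+k\eta)$, which gives (*a*) for small $\eta$.

For $\mu\ne\nu$ the $\rho_i$ are distinct. By the Cauchy–Schwarz inequality, the right-hand side of (17) then exceeds $1/\tau_d$ at $\eta=0$. By compactness, for all small $\eta>0$ this remains true for all $\mu$ with $|\mu-\nu|\ge\varepsilon$. But (5) implies $F_\nu(x)\le\tau_d^{-2}I_k(\nu)\le1/\tau_d$, and (*b*) follows. □

We now show that no such threshold exists for another natural pair of measures.

**Proposition 2** *There is a $\kappa_0$ with the following property. For all $\kappa\ge\kappa_0$, $k\ge2$ and $d\ge1$, there is an admissible problem on which no $x\in V_{k+d}$ satisfies both*

$$\|x-x^*\|_2^2\le\tau_d^{-2}\min_{y\in V_k}\|y-x^*\|_2^2\quad\text{and}\quad G(x)\le\tau_d^{-2}G_k.$$

*Proof* Use Lemma 2 with $w=\kappa/\lambda^2$, so that $H(x)=\kappa\|x-x^*\|_2^2$. It suffices to show that $C>\tau_d^{-2}$. Suppose not. By (9) and Chebyshev's theorem, an optimal pair satisfies $\tau_d(u+v)=T_d(\xi)$, and $B=\tau_d(\lambda^2u-\kappa v)\in\mathcal P_{d+2}$ satisfies $|B|\le s\lambda|\sin d\theta|$ on $[1,\kappa]$. Hence $B=lZ$, with $l\in\mathcal P_1$ and $|l(\lambda)|\sin\theta\le s\lambda$.

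In what follows $\kappa$ is large, and the implied constants do not depend on $d$. Taking $\lambda=2$ and $\lambda=(\kappa+1)/2$ gives $l(2)=O(\kappa)$ and $l((\kappa+1)/2)=O(\kappa^{3/2})$. So $l$ has slope $O(s)$, and $l(\mathrm is)=O(\kappa)$.

Write $\xi(\mathrm is)=\cosh\zeta$. Since $\sinh^2(\zeta/2)=(1-\mathrm is)/(\kappa-1)$, we may take $\zeta\sim2e^{-\mathrm i\pi/4}\kappa^{-1/4}$. Then $d\zeta=\alpha+\mathrm i\beta$ with $\alpha>0$ and $|\beta|\le2\alpha$, and

$$|\tanh d\zeta|^2=\frac{\sinh^2\alpha+\sin^2\beta}{\sinh^2\alpha+\cos^2\beta}\le1+\frac{\beta^2}{\alpha^2}\le5.$$

The definition of $B$ gives $B(\mathrm is)=-\kappa\cosh d\zeta$. Comparing with $B=lZ$, we find $\kappa=|l(\mathrm is)\sinh\zeta\tanh d\zeta|=O(\kappa^{3/4})$, which is impossible for large $\kappa$. □

### 4.2 Behavior below the threshold

Let

$$h=\frac{2d+1}{\sqrt{\kappa-1}},\qquad L=\left(d+\tfrac12\right)\gamma_0,\qquad c_0=\cosh\frac{\gamma_0}2\cosh L.$$

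By (13), $\sinh(\gamma_0/2)=1/\sqrt{\kappa-1}$, and so $L\le h$. Our remaining lower bounds come from the following lemma.

**Lemma 3** *Let $\sigma,\beta>0$ satisfy*

$$\sigma(1-\beta\lambda)^2+\lambda\le\beta^2\sigma(\lambda-1)(\lambda+\sigma)\qquad\text{for all }\lambda\ge1+h^{-2}. \tag{18}$$

*Then*

$$C_d(\sigma)^{-1/2}\le c_0\sqrt{\frac{\sigma(1-\beta)^2+1}{\sigma+1}}+\beta\sqrt\sigma\,\sinh L.$$

*Proof* Use the nodes $\lambda_i=1+(\kappa-1)\sin^2(\theta_i/2)$, where $\theta_0=0$ and $\theta_i=(2i-1)\pi/(2d+1)$ for $1\le i\le d+1$. Since $\sin(\theta_1/2)\ge1/(2d+1)$, we have $\lambda_i\ge1+h^{-2}$ for $i\ge1$. Consider the following elements of $\mathcal P_{d+1}$, together with their expressions on $[1,\kappa]$:

$$\tfrac12\big(T_{d+1}(\xi)+T_d(\xi)\big)=\cos\tfrac\theta2\,\cos\big((d+\tfrac12)\theta\big),$$

$$\tfrac12\sqrt{\kappa-1}\,\big(T_{d+1}(\xi)-T_d(\xi)\big)=-\sqrt{\lambda-1}\,\sin\big((d+\tfrac12)\theta\big).$$

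Their values at $\lambda=0$ are $c_0$ and $\sinh L$. The first equals $1$ at $\lambda_0$ and vanishes at the other nodes. The second equals $(-1)^i\sqrt{\lambda_i-1}$ at $\lambda_i$. Hence (8) gives

$$\ell_0=c_0,\qquad\sum_{i\ge1}|\ell_i|\sqrt{\lambda_i-1}=\sinh L.$$

Let $(u,v)$ be optimal in (10), and put $r=(1-\beta\lambda)u+v\in\mathcal P_{d+1}$. Since $\Psi_{u,v}=(\lambda+\sigma)(u^2/\sigma+v^2/\lambda)$, the Cauchy–Schwarz inequality gives

$$r(\lambda)^2\le C_d(\sigma)\,\frac{\sigma(1-\beta\lambda)^2+\lambda}{\lambda+\sigma}\qquad\text{on }[1,\kappa].$$

Insert this bound in $1=r(0)\le\sum_i|\ell_i||r(\lambda_i)|$, and use (18) for $i\ge1$. □

**Theorem 4** *Let $d\ge0$ and $\rho=\sqrt\kappa/(2d+1)$.*

a. $\Gamma_0=(\sqrt\kappa+1)^2/(4\sqrt\kappa)$.

b. *For every admissible problem and every $k\ge0$, the fixed member $\mu=1/(1+2\rho)$ satisfies*

$$\max\left\{\frac{E(x^\mu_{k+d})}{E_k},\frac{G(x^\mu_{k+d})}{G_k}\right\}\le\frac{(1+\sqrt{1+\rho})^2}{4}.$$

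c. *If $h\le1$, then $\Gamma_d\ge\sqrt{1-1/\kappa}\,/(2\sinh2h)$.*

*Consequently, $\Gamma_d\sim\sqrt\kappa/(8d+4)$ as $\rho\to\infty$, and in this limit the member in (b) has an asymptotically optimal worst case.*

*Proof* (*a*) By Theorem 2,

$$C_0(\sigma)\le1+\tan^2\chi\le1+\frac{(s-1)^2}{4s}=\frac{(s+1)^2}{4s}.$$

Conversely, for $\sigma=s$ and constants with $u+v=1$,

$$\tfrac12\big(\Psi_{u,v}(1)+\Psi_{u,v}(\kappa)\big)=\frac{(s+1)^2}{2s}(u^2+v^2)\ge\frac{(s+1)^2}{4s}.$$

(*b*) Here $\sigma=\rho$ and $H=2\rho E$. Let $x=x_{k+d}^\mu$ and $y\in V_{k+d}$. The optimality of $x$ gives

$$\nabla f(x)^\top(I+\rho A^{-1})\big(\nabla f(y)-\nabla f(x)\big)=0.$$

Put $X=(\sqrt{G(x)},\sqrt{H(x)})$ and $Y=(\sqrt{G(y)},\sqrt{H(y)})$. By the Cauchy–Schwarz inequality, $\|X\|_2^2\le X^\top Y$, that is, $\|X-Y/2\|_2\le\|Y\|_2/2$. Therefore

$$X_i\le\tfrac12(Y_i+\|Y\|_2),\qquad i=1,2. \tag{19}$$

For $y=x_k^1$ we have $G(y)=G_k$ and $H(y)\le\rho G_k$. Then (19) with $i=1$ gives the bound for $G$.

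For $E$, we use a classical polynomial from the complexity theory of Krylov methods (cf. [12]):

$$u(\lambda)=\frac{\sin(2d+1)\vartheta}{(2d+1)\sin\vartheta},\qquad\lambda=\kappa\sin^2\vartheta.$$

It belongs to $\mathcal P_d$ and has $u(0)=1$. On $[0,\kappa]$ it satisfies $|u|\le1$ and $\lambda u^2\le\rho^2$. The point $y\in V_{k+d}$ with gradient $u(A)\nabla f(x_k^0)$ thus has $H(y)\le H(x_k^0)$ and $G(y)\le\rho H(x_k^0)$. Now apply (19) with $i=2$.

(*c*) Take $\beta=1$ and $\sigma=c_0/\sinh L\ge1$. Condition (18) reads $\lambda\le\sigma(\sigma+1)(\lambda-1)$, which holds for $\lambda\ge2$. By Lemma 3,

$$\Gamma_d^{-1}\le\left(\frac{c_0}{\sqrt\sigma}+\sqrt\sigma\sinh L\right)^2=4c_0\sinh L=2\cosh\frac{\gamma_0}2\,\sinh2L.$$

Since $L\le h$ and $\cosh^2(\gamma_0/2)=\kappa/(\kappa-1)$, item (*c*) follows.

Finally, by Theorem 1, the bound in (*b*) is also an upper bound for $\Gamma_d$. If $\rho\to\infty$, then $\kappa\to\infty$ and $h\rho\to1$. So the bounds in (*b*) and (*c*) are both asymptotic to $\rho/4$. □

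Our last result counts the extra iterations needed just to match CG and DWGM at once. The polynomial $u$ above already shows that $O(\sqrt\kappa)$ iterations suffice, since $2E(x^1_{k+d})\le G_{k+d}\le2\rho^2E_k$. We prove that this order is necessary, and we confine the constant to a short interval.

**Theorem 5**

a. *If $d\ge\sqrt\kappa/5$, then for every admissible problem and every $k\ge0$, some member satisfies $E(x^\mu_{k+d})\le E_k$ and $G(x^\mu_{k+d})\le G_k$.*

b. *If $d\le\sqrt{\kappa-1}/6-1/2$, then for every $k\ge1$ there is an admissible problem on which no point of $V_{k+d}$ satisfies both inequalities.*

*Proof* By Theorem 1 and Lemma 1, we must show that $\Gamma_d\le1$ in (*a*) and that $\Gamma_d>1$ in (*b*).

(*a*) Let $z=\sec\chi$. By (15), $\tan\psi\ge d\gamma\ge2z/5$. The case $\sigma=0$ gives $\tau_d^2\ge1+(2/5)^2$. By Theorem 2, it is enough to show that $\tan\phi\le2/5$, and this follows from

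$$\chi\le\arctan\frac25+\arctan\frac{2z}5.$$

If $z\ge25/4$, the right-hand side is at least $\pi/2$. Otherwise, taking tangents, we need $\sqrt{z^2-1}\le10(z+1)/(25-4z)$. This holds because

$$100(z+1)-(z-1)(25-4z)^2=(9-z)(4z-9)^2+4(z-1)\ge0.$$

(*b*) The case $d=0$ follows from Theorem 4(*a*). For $d\ge1$, the hypothesis gives $L\le h\le1/3$ and $\gamma_0/2=L/(2d+1)\le1/9$. Take $\sigma=2$ and $\beta=2/5$. Condition (18) reduces to $23\lambda\ge66$, which holds for $\lambda\ge10$. By Lemma 3,

$$\begin{aligned}\Gamma_d^{-1/2}&\le\sqrt{\tfrac{43}{75}}\,\cosh\tfrac19\cosh\tfrac13+\tfrac{2\sqrt2}5\sinh\tfrac13\\&<0.7572\cdot1.0062\cdot1.0561+0.5657\cdot0.3396<1.\qquad\square\end{aligned}$$

## 5 Numerical values

Table 1 evaluates the results above; it does not report experiments. We denote by $d_1$ the smallest $d$ with $\Gamma_d\le1$. The second and third columns show that, even without extra iterations, the family reduces the worst-case factor from about $\kappa/4$ to about $\sqrt\kappa/4$.

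**Table 1** Worst-case factors and numbers of extra iterations, for any $k\ge1$

| $\kappa$ | CG factor (4) | $\Gamma_0$ (Theorem 4) | $d_1$ (Theorem 5) | $d_*$ (Theorem 3) |
|---|---|---|---|---|
| $10^2$ | 25.5 | 3.025 | 2 | 3 or 4 |
| $10^4$ | 2500.5 | 25.5 | 17 to 20 | 33 or 34 |
| $10^6$ | 250000.5 | 250.5 | 167 to 200 | 331 or 332 |

## 6 Concluding remarks and perspectives

We have measured the compromise offered by the family of [14] against the ideal point of the Krylov subspace. In the worst case, the conflict between function value and gradient norm costs a factor of about $\sqrt\kappa/4$ when no extra iterations are allowed. From $d_*\approx0.3314\sqrt\kappa$ extra iterations onward, and not before, the worst-case guarantee for both measures together equals the guarantee for either one alone. Algorithm 1 with $\Theta=\tau_d^{-2}$ then finds a member that attains it, at the cost of storing the CG iterates.

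Some questions remain open. For $0<d<d_*$ we have an exact variational formula for $\Gamma_d$ and explicit bounds, but no closed form. In particular, we have not determined the sharp constant in Theorem 5, which lies between $1/6$ and $1/5$. In view of Proposition 2, it would also be interesting to characterize the pairs of norms for which a finite threshold exists. Finally, our results assume exact arithmetic and use only the endpoints of the spectral interval. The effects of rounding errors and of clustered eigenvalues require a separate analysis.

## References

1. Andreani, R., Raydan, M.: Properties of the delayed weighted gradient method. Comput. Optim. Appl. **78**, 167–180 (2021)
2. Brezinski, C., Redivo-Zaglia, M.: Hybrid procedures for solving linear systems. Numer. Math. **67**, 1–19 (1994)
3. Chen, T., Meurant, G.: Near-optimal convergence of the full orthogonalization method. Electron. Trans. Numer. Anal. **60**, 421–427 (2024)
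4. Chen, T., Persson, D.: Optimal near-optimality bounds for the Lanczos method for matrix functions. arXiv:2608.07160 (2026)
5. Cullum, J., Greenbaum, A.: Relations between Galerkin and norm-minimizing iterative methods for solving linear systems. SIAM J. Matrix Anal. Appl. **17**, 223–247 (1996)
6. Ehrgott, M.: Multicriteria Optimization, 2nd ed. Springer, Berlin (2005)
7. Finch, S.R.: Mathematical Constants. Cambridge University Press, Cambridge (2003)
8. Fischer, B., Freund, R.: Chebyshev polynomials are not always optimal. J. Approx. Theory **65**, 261–272 (1991)
9. Fong, D.C.-L., Saunders, M.A.: CG versus MINRES: an empirical comparison. SQU J. Sci. **17**, 44–62 (2012)
10. Greenbaum, A.: Comparison of splittings used with the conjugate gradient algorithm. Numer. Math. **33**, 181–193 (1979)
11. Hestenes, M.R., Stiefel, E.: Methods of conjugate gradients for solving linear systems. J. Res. Nat. Bur. Stand. **49**, 409–436 (1952)
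12. Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complexity **8**, 153–175 (1992)
13. Oviedo-Leon, H.F.: A delayed weighted gradient method for strictly convex quadratic minimization. Comput. Optim. Appl. **74**, 729–746 (2019)
14. Oviedo, H., Andreani, R., Raydan, M.: A family of optimal weighted conjugate-gradient-type methods for strictly convex quadratic minimization. Numer. Algorithms, https://doi.org/10.1007/s11075-021-01228-0 (2021)
15. Paige, C.C., Saunders, M.A.: Solution of sparse indefinite systems of linear equations. SIAM J. Numer. Anal. **12**, 617–629 (1975)
16. Rivlin, T.J.: Chebyshev Polynomials, 2nd ed. Wiley, New York (1990)
17. Sion, M.: On general minimax theorems. Pacific J. Math. **8**, 171–176 (1958)
18. Szegő, G.: Orthogonal Polynomials, 4th ed. American Mathematical Society, Providence (1975)
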